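# Residual Width and Strongly Sub-exponential Exact Inference in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwisthout, Bodlaender and van der Gaag asked whether structural properties other than small treewidth can make inference in Bayesian networks sub-exponential. Assuming a non-uniform Exponential Time Hypothesis (ETH) at all large input lengths, we answer this question for exact inference and running times $2^{O(N^{1-\varepsilon})}$, where $N$ is the number of table entries. A structure fixes the graph, the cardinalities and the observed variables, and leaves the tables arbitrary. From its dominators we define its *residual width* $\omega$, which can be constant for binary networks of linear treewidth. Inference takes $N^{O(\omega)}$ arithmetic operations. Our main result is a lower bound in terms of $\omega$ for every individual structure, including binary ones without evidence. Under the hypothesis, a class of structures admits the above running time for some $\varepsilon>0$ if and only if $\omega=O(N^{1-\delta})$ for some $\delta>0$.

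## 1 INTRODUCTION

Junction-tree propagation [2] performs inference in a Bayesian network at a cost that is exponential in the treewidth of the moralised graph. Kwisthout, Bodlaender and van der Gaag [1] showed that, under the ETH, an algorithm for arbitrary networks cannot do much better, even when there is no evidence. Their reduction chooses its own graphs and cardinalities. They therefore asked whether special structures, such as particular arc configurations, allow sub-exponential inference, or whether a lower bound holds for all structures.

For undirected models, lower bounds on prescribed graphs are known. Marx [3] proved a nearly tight bound for every recursively enumerable class of graphs when cardinalities are unbounded. Chandrasekaran, Srebro and Harsha [4] treated binary variables. Together with the polynomial grid-minor theorem [5], their argument gives a conditional bound that is exponential in a root of the treewidth. Similar results hold for counting weighted matchings [6] and for pseudo-Boolean optimisation [7].

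These proofs place freely chosen weights on the given graph. The tables of a Bayesian network are normalised, however, so a local weight affects the answer only if its effect is carried along directed paths to an observed variable. In [1], extra nodes are added for this purpose. In a prescribed binary network, the same one-bit variables have to carry both the computation and its outcome, and on some graphs they cannot do so.

In this paper we trace the obstacle to binary variables that dominate many others, and measure what remains by the residual width $\omega$. For a structure with $n$ variables and $N$ table entries, we prove the following.

- Exact inference takes $N^{O(\omega)}$ arithmetic operations, whatever the tables are (Theorem 1).
- Counting the independent sets of any graph of size at most $c\,\omega^5/(n^4\log^6N)$ reduces, in randomised polynomial time, to exact inference on that very structure (Theorem 2). Here $c>0$ is an absolute constant.

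The two exponents agree up to polylogarithmic factors when $\omega\ge n/\mathrm{polylog}\,N$. Under the non-uniform ETH of Section 2.2, they determine all classes of structures on which exact inference is strongly sub-exponential in $N$ (Corollary 1). No assumption on degrees, cardinalities or closure properties of the class is needed.

For bounded degree we also obtain a bound at small widths (Theorem 3). If, in addition, binary variables dominate only boundedly many variables, then under the same hypothesis quasi-polynomial exact inference requires polylogarithmic treewidth. Our lower bounds do not cover approximation or the positivity question studied in [1].

Section 2 fixes the notation, and Section 3 explains the approach and the results on which it builds. Section 4 contains the proofs. Section 5 discusses what remains open.

## 2 PRELIMINARIES

### 2.1 Bayesian networks

A *structure* $\mathcal S$ is a directed acyclic graph on $n$ variables, with a cardinality $d_v\ge2$ for each variable $v$. The values of $v$ are $0,\dots,d_v-1$, and its set of parents is $\pi(v)$. The number of table entries is $N=\sum_v d_v\prod_{u\in\pi(v)}d_u$. Thus $n\le N$, and every indegree is at most $\log N$. Logarithms are to base 2.

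A *network* $\mathcal B$ on $\mathcal S$ adds rational conditional probability tables, and $\|\mathcal B\|$ is its length in bits. A *sink* is a variable without children.

EXACT INFERENCE
**Instance:** A network $\mathcal B$ on a structure $\mathcal S$.
**Output:** The probability $\Phi(\mathcal B)$ that all sinks have the value 1.

With a single sink, this is a marginal probability without evidence. Any other fixed set of observed variables leads to a problem of this form, after absorbing their values into their children and removing barren variables [8]. A posterior probability is a quotient of two such numbers. Conversely, $\Phi$ is a product of posteriors.

The *factor graph* $\Gamma$ has a vertex $v^+$ for each variable $v$ and a vertex $v^-$ for its table. It has an edge $u^+v^-$ for each arc $(u,v)$, and an edge $v^-v^+$, called the *link* of $v$, for each variable. If $G^M$ is the moralised graph, then
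$$\mathrm{tw}(\Gamma)\le \mathrm{tw}(G^M)+1\le(1+\log N)(\mathrm{tw}(\Gamma)+1).\tag{1}$$
For the first inequality, add a leaf bag for each table. For the second, replace each $v^-$ by $v$ and its parents.

A non-sink $v$ *dominates* $u$ if every directed path from $u$ to a sink contains $v$. We write $D(v)$ for the set of variables dominated by $v$, which includes $v$. We use three standard facts (see [9]).

- **(D1)** Any two sets $D(v)$ are nested or disjoint.
- **(D2)** Every variable in $D(v)\setminus\{v\}$ has a child, and all its children are in $D(v)$.
- **(D3)** A non-sink with all its children in $D(v)$ belongs to $D(v)$.

### 2.2 Complexity theory

The *size* of a graph is its number of vertices plus its number of edges. Its *independence polynomial* is $\sum_I\xi^{|I|}$, where $I$ ranges over its independent sets.

An arbitrary class of structures may be uncomputable, and may have members of only a few sizes. As in [4], we therefore use a non-uniform hypothesis, and we require it at all large lengths.

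**Non-uniform ETH.** There is an $\eta>0$ such that, for all sufficiently large $k$, every Boolean circuit deciding 3SAT on $k$ variables has size at least $2^{\eta k}$.

By sparsification [10], computing the independence polynomial of graphs of size at most $h$ then requires circuits of size $2^{\Omega(h)}$ for all large $h$. For planar graphs, the crossover construction of [11] gives $2^{\Omega(\sqrt h)}$. Random choices and polynomial-size advice can be built into circuits at polynomial cost. Our theorems are unconditional, and only the corollaries use the hypothesis.

## 3 THE BASIC APPROACH

Let $v$ be binary, and let $p_v$ be the probability of the value 1 as a function of the parents. Then
$$\Pr(x_v\mid x_{\pi(v)})=[x_v=0]+p_v(x_{\pi(v)})\bigl([x_v=1]-[x_v=0]\bigr).\tag{2}$$
Each term is a function of the parents times a function of $x_v$, so choosing a term removes the link of $v$. Moreover, the first term ignores the parents and the second sums to zero. As a result, only linearly many choices of terms survive along a chain of dominators.

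**Example 1** *Take binary variables $U_1,\dots,U_k$ and $V_1,\dots,V_k$, with arcs $(U_i,U_{i+1})$, $(V_i,V_{i+1})$ and $(U_{\sigma(i)},V_i)$ for a permutation $\sigma$. The only sink is $V_k$, and no variable is barren. For a suitable $\sigma$, contracting segments of the two paths gives any prescribed cubic bipartite graph with $k$ edges. The treewidth can therefore be $\Omega(k)$.*

*Yet $\Pr(V_i=1\mid V_{i-1},U)=a_i+b_iV_{i-1}$, where $a_i$ and $b_i$ depend on $U_{\sigma(i)}$ only. Hence*
$$\Pr(V_k=1\mid U)=\sum_i a_i\prod_{j>i}b_j .$$
*Each product can be averaged over the Markov chain $U$ in $O(k)$ steps. Inference thus takes $O(k^2)$ arithmetic operations for all tables.*

For the lower bound we use (2) in the opposite direction. We contract small dominated sets and regard the choices of terms as the Boolean variables of an undirected model. Normalisation restricts the interactions in this model, but interpolation gives us arbitrary weights on its variables. We show that all interactions can be made non-degenerate, and that the weights alone then simulate any pairwise model whose graph, suitably expanded, is an induced minor of the interaction graph.

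A graph $H$ is an *induced minor* of $J$ if there are disjoint connected *branch sets* in $J$, one for each vertex of $H$, such that two sets are adjacent exactly when their vertices are. We use two published results.

**Proposition A** (Korhonen and Lokshtanov [12]) *Given a graph $J$ and a graph $H$ of size $h$, a randomised polynomial-time algorithm finds either $H$ as an induced minor of $J$, or a balanced separator of $J$ of size $O(\log|V(J)|\cdot\sqrt{h\,|E(J)|})$.*

Recursing on the components gives either the induced minor or a tree-decomposition of width $O(\log^2|V(J)|\cdot\sqrt{h\,|E(J)|})$.

**Proposition B** (Korhonen [13]) *There is a function $f(g,d)=O(g^{10}+2^{d^5})$ such that every graph of maximum degree at most $d$ and treewidth at least $f(g,d)$ has the $g\times g$ grid as an induced minor.*

Several other ingredients have precedents. Signed expansions underlie Heckerman's algorithm for noisy-OR networks [14]. Dominators have been used to compute signal probabilities in circuits [15], and Example 1 reflects the known weakness of width-two branching programs [16]. Interpolation and changes of basis are used as by Valiant [17, 18]. Tuning the weights on a subdivided edge appears in [6]. The last step of Lemma 4 combines the usual border-rank degeneration with Fisher's triangle construction [19].

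## 4 THE COMPLEXITY RESULTS

### 4.1 Residual width

**Definition 1** *Let $s\ge1$ be an integer. A non-sink $v$ is* heavy *if $|D(v)|>s$, and* cut *if it is heavy and binary. Let $\ell_s$ be the number of cut variables that dominate no other cut variable. Let $\Gamma_s$ be the factor graph without the links of the cut variables, and let $t_s=\mathrm{tw}(\Gamma_s)$. The* residual width *of the structure is*
$$\omega=\min_{s\ge1}\,(\ell_s+t_s).$$

By (D1), $\ell_s\le n/s$. Taking $s=n$ gives $\omega\le\mathrm{tw}(\Gamma)\le2n$. If no variable is binary, then $\omega=\mathrm{tw}(\Gamma)$.

In Example 1 with $s=1$, the cut variables form one chain and $\Gamma_1$ has at most one cycle, so $\omega\le3$. If the $V_i$ are given three values, nothing is cut and $\omega$ can be $\Omega(k)$.

**Theorem 1** EXACT INFERENCE *can be solved in time $N^{O(\omega)}\|\mathcal B\|^{O(1)}$.*

**Proof.** For $k=1,2,\dots$ and each $s\le n$ with $\ell_s\le k$, run a constant-factor treewidth approximation with bound $k$ on $\Gamma_s$. This takes time $2^{O(k)}n^{O(1)}$ [20]. We obtain an $s$ with $\ell_s\le\omega$ and a tree-decomposition of $\Gamma_s$ of width $O(\omega)$.

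Expand the tables of the cut variables by (2). Then $\Phi=\sum_A\Phi_A$, where $A$ is the set of cut variables taking the second term.

Suppose that $u\in A$ is dominated by a cut variable $v\notin A$. Let $W$ consist of the variables reachable from $u$ by directed paths avoiding $v$. The set $W$ contains no sink, and all children of its members lie in $W\cup\{v\}$. The factor of $v$ ignores its parents, so we can sum out $W$ in reverse topological order. Each variable outside $A$ gives 1, and the first variable from $A$ gives 0. Hence $\Phi_A=0$.

We therefore need only those sets $A$ that contain all cut dominators of their members. The cut variables are covered by $\ell_s$ chains, so there are at most $(n+1)^{\ell_s}$ such sets.

Each $\Phi_A$ is a sum of products with factor graph $\Gamma_s$, apart from unary factors. In the decomposition, replace each $v^-$ by the variables of its factor. Every bag then has $N^{O(\omega)}$ assignments, and junction-tree propagation computes $\Phi_A$. □

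### 4.2 An undirected model inside every structure

Fix a structure $\mathcal S$ with $m$ arcs, and integers $s\ge1$ and $r\ge2$.

A *block* is a set $D(a)$ that is maximal subject to $|D(a)|\le s$. We identify it with its root $a$. The blocks are disjoint, and arcs leave them only at their roots. The remaining variables form the *trunk*. They are the sinks, the cut variables, and the heavy variables with at least three values, which we call *open*.

Contracting the blocks gives an acyclic graph $R$. By (D3), no node of $R$ has a single block as its only child. Thus:

**(∗)** *Every non-sink of $R$ has a child in the trunk, or two children that are blocks.*

We *thin* each node with more than $r$ children, by keeping only one or two outgoing arcs that witness (∗). At most $m/r$ nodes are thinned. From now on, $R$ denotes the thinned graph.

Let $\gamma=10n$. For $I\subseteq V(R)$, put $e_w(I)=1-[w\in I]$ for a block $w$, and $e_w(I)=2-[w\in I]$ for a trunk variable $w$. For a non-sink $u$, let $k=k_u(I)$ be the sum of $e_w(I)$ over its children, and define
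$$\varphi_u(I)=\begin{cases}1&\text{if $u$ is a block and }u\in I,\\ \gamma^{2k}-1&\text{if $u$ is open and }u\notin I,\\ \gamma^{k}-1&\text{otherwise.}\end{cases}$$
Let $T(I)=\prod_u\varphi_u(I)$.

The *scope* of $\varphi_u$ consists of the children of $u$, together with $u$ itself unless $u$ is cut. The *interaction graph* $J$ has vertex set $V(R)$, and two vertices are adjacent if they lie in a common scope. For $X\subseteq V(J)$ and weights $\lambda=(\lambda_x)_{x\in X}$, put
$$Z_X(\lambda)=\sum_{I\subseteq X}T(I)\prod_{x\in I}\lambda_x .$$

**Lemma 1** *For any $X$ and any non-zero rational weights, $Z_X(\lambda)$ can be computed in polynomial time from calls to* EXACT INFERENCE *on $\mathcal S$ with strictly positive tables.*

**Proof.** Call a table *signed* if its entries are arbitrary rationals that sum to 1 for each parent assignment. The sum of products defining $\Phi$ makes sense for signed tables $P$. Let $U$ denote the uniform tables. Then $\Phi(U+\theta(P-U))$ is a polynomial in $\theta$ of degree at most $n$, and its arguments are strictly positive tables for small $\theta$. Interpolation from $n+1$ such values, of polynomial bit length, gives $\Phi(P)$. We may therefore use signed tables.

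For a node $w$ of $R$, let $G_w=\prod_u\gamma^{x_u}$, where $u$ ranges over its parents in $R$. Put $\lambda_w=0$ for $w\notin X$. Put $\mu_w=1/\lambda_w$ for blocks in $X$, and $\mu_w=z$ for all other nodes, where $z$ is a parameter. We use the following entries $p_{w,i}$ for the values $i=1,2$.

| node $w$ | $p_{w,1}$ | $p_{w,2}$ |
|---|---|---|
| block | $\mu_wG_w$ | – |
| cut variable or sink | $\mu_w(\lambda_wG_w+G_w^2)$ | – |
| open variable | $\mu_w\lambda_wG_w$ | $\mu_wG_w^2$ |

All other non-zero values get the entry 0, and the value 0 gets the remainder. The trunk tables are tables on $\mathcal S$ as they stand.

To realise the table of a block $D(a)$, choose a child of each $v\in D(a)\setminus\{a\}$. By (D2), this gives a tree directed towards $a$. Assign each parent $u$ of the block in $R$ to one of its children in the block. A variable of the block uses only the values 0 and 1. Its entry for 1 is the product of the values of its predecessors in the tree and of the factors $\gamma^{x_u}$ assigned to it. At $a$ we also multiply by $\mu_a$. Summing out the tree from its leaves yields $p_{a,1}=\mu_aG_a$.

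Now write the table of each non-sink $w$ as
$$[x_w=0]+\sum_{i\ge1} p_{w,i}\bigl([x_w=i]-[x_w=0]\bigr),$$
and expand. Let $b$ be the number of nodes with $\mu_w=z$. In the coefficient of $z^b$, only blocks in $X$ can take the leading term $[x_w=0]$. Let $I\subseteq X$ consist of the blocks that do, and of the trunk variables that take the summand $\lambda_wG_w$.

Each node $w$ then contributes $G_w^{e_w(I)}$, so the sum over the values splits into one sum for each non-sink $u$. That sum is 1 for a block in $I$. Otherwise it is $\gamma^{ik_u(I)}-1$, where $i=2$ for an open variable outside $I$ and $i=1$ in the other cases. It thus equals $\varphi_u(I)$.

The coefficient of $z^b$ is therefore $Z_X(\lambda)$ divided by the weights of the blocks in $X$. We obtain it by interpolation in $z$. □

By (∗), $k_u(\varnothing)\ge2$ for every non-sink $u$. Hence all factors are non-zero on sets with at most one element. For an edge $xy$ of $J$, we can thus define
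$$\rho_{xy}=\frac{T(\varnothing)\,T(\{x,y\})}{T(\{x\})\,T(\{y\})}.$$

**Lemma 2** *For all edges $e,e'$ of $J$, we have $\rho_e\ne1$ and $\rho_e\rho_{e'}\ne1$.*

**Proof.** The number $\rho_{xy}$ is the product of the corresponding ratios of the factors $\varphi_u$. A factor whose scope misses $x$ or $y$ has ratio 1. For the others, write $k=k_u(\varnothing)$.

If $x$ and $y$ are children of $u$, then for some $\beta\in\{\gamma,\gamma^2\}$ the ratio is
$$\frac{(\beta^k-1)(\beta^{k-2}-1)}{(\beta^{k-1}-1)^2}=1-\frac{\beta^{k-2}(\beta-1)^2}{(\beta^{k-1}-1)^2}.$$
This is 0 for $k=2$, and lies in $[1-1/\gamma,1)$ for $k\ge3$.

If $x=u$ and $y$ is a child, the ratio is $(\gamma^k-1)/(\gamma^{k-1}-1)$ for a block and $(\gamma^k+1)/(\gamma^{k-1}+1)$ for an open variable. Both are at least $\gamma/2\ge5$.

At least one and at most $n$ factors contain both $x$ and $y$. Since $(1-1/\gamma)^n\ge0.9$, we get $\rho_{xy}\in\{0\}\cup[0.9,1)\cup[4,\infty)$. Both claims follow. □

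**Lemma 3** *The graph $J$ has at most $mr$ edges, and $t_s-m/r\le2s\,(\mathrm{tw}(J)+1)$.*

**Proof.** A node with $j\le r$ children contributes at most $j(j+1)/2\le jr$ edges.

For the second claim, delete $u^+$ from $\Gamma_s$ for each thinned node $u$. This lowers the treewidth by at most $m/r$. In an optimal tree-decomposition of $J$, replace each node by the remaining vertices $v^-,v^+$ of its variables, but omit $u^+$ when $u$ is cut. Each node gives at most $2s$ vertices.

The new bags cover all edges except those at the omitted vertices. The children of a cut variable $u$ form a clique in $J$, so some bag contains all neighbours of $u^+$. Attach a copy of that bag with $u^+$ added. □

### 4.3 Simulation by weights

A *pairwise model* on a graph $H$ assigns a rational $2\times2$ matrix $A_{uv}$ to each edge. Its value is $\sum_{y}\prod_{uv}A_{uv}(y_u,y_v)$, where $y$ ranges over $\{0,1\}^{V(H)}$.

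For a cubic graph $H$, let $H^\triangle$ be the cubic graph obtained by replacing each vertex by a triangle. Let $H^*$ be obtained by subdividing each edge of $H^\triangle$ twelve times.

**Lemma 4** *Given $H^*$ as an induced minor of $J$, the value of any pairwise model on $H$ can be computed in polynomial time from values $Z_X(\lambda)$ with non-zero rational weights.*

**Proof.** *Step 1: the set $X$.* We find an induced subgraph $J[X]$ of the following form.

- Each vertex of $H^\triangle$ is represented by a *triple* $j_1,j_2,j_3$, with edges $j_1j_2$, $j_1j_3$ and possibly $j_2j_3$.
- Each edge of $H^\triangle$ is represented by a path with at least five inner vertices, and each member of a triple is the end of exactly one such path.
- There are no other vertices or edges.

Let $B_1,\dots,B_{12}$ be the branch sets subdividing an edge $e$ of $H^\triangle$. Take a shortest path from $B_1$ to $B_{12}$ within their union, and remove its two ends. The resulting induced path $P_e$ has at least ten vertices. Only its first vertex has a neighbour in $B_1$, and only its last has one in $B_{12}$.

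For a vertex of $H^\triangle$, let $C$ be the union of its branch set and the three adjacent branch sets. Let $p_1,p_2,p_3$ be the ends of the paths $P_e$ next to $C$. Choose a minimal connected set $Y\subseteq C\cup\{p_1,p_2,p_3\}$ containing these three ends. In $J[Y]$, choose a vertex $q$ and paths $Q_1,Q_2,Q_3$ from $q$ to the $p_i$, of least total length.

These paths are induced, cover $Y$, and meet only in $q$. Suppose that an edge joins two of them, at distances $a,b\ge1$ from $q$. Moving $q$ to the first end of this edge changes the total length by at most $1-b$. So $b=1$, and likewise $a=1$. There is at most one such edge, since otherwise $q$ could be deleted from $Y$. If there is one, number the paths so that it joins $Q_2$ and $Q_3$.

Extend each $Q_i$ by its path $P_e$. Let $j_1=q$, and let $j_2,j_3$ be the next vertices on the second and third extended paths. The triples use at most two vertices at each end of any $P_e$. So the union $X$ of all sets $Y$ and all paths $P_e$ has the required form.

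*Step 2: arbitrary matrices on the paths.* Each scope meets $X$ in a clique, which lies in a triple or in an edge of a path. By extracting a constant and rescaling the weights, we may assume that every factor equals 1 on sets with at most one element. An edge $e$ of a path then carries the invertible matrix
$$M_e=\begin{pmatrix}1&1\\1&\rho_e\end{pmatrix},$$
indexed by membership in $I$. A weight $\lambda$ acts as $L(\lambda)=\mathrm{diag}(1,\lambda)$. We give all members of triples the weight 1.

Consider a path with edge matrices $M_0,M_1,\dots$, ratios $\rho_0,\rho_1,\dots$ and inner weights $\lambda_1,\lambda_2,\dots$. Set $\lambda_2=\lambda_4=-1$, and $\lambda_i=1$ for $i>5$. We have
$$M_1L(-1)M_2=\begin{pmatrix}0&1-\rho_2\\1-\rho_1&1-\rho_1\rho_2\end{pmatrix}.$$
By Lemma 2, this matrix has exactly one zero entry. Up to a non-zero scalar and invertible diagonal factors on both sides, it therefore equals $K=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$. The same holds for $M_3L(-1)M_4$.

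By choosing $\lambda_1,\lambda_3,\lambda_5$, we can thus make the product from $L(\lambda_1)$ to $L(\lambda_5)$ a known non-zero multiple of
$$L(a)\,K\,L(b)\,K\,L(c)=\begin{pmatrix}b&bc\\ab&ac(1+b)\end{pmatrix},$$
for any non-zero rationals $a,b,c$. Every invertible rational matrix $Q$ without zero entries is a multiple of such a matrix. Indeed, take
$$a=\frac{Q_{10}}{Q_{00}},\qquad c=\frac{Q_{01}}{Q_{00}},\qquad b=\frac{Q_{01}Q_{10}}{\det Q}.$$

The total sum is multilinear in the matrices $Q$ of the various paths. To evaluate it at arbitrary matrices, replace each $Q$ by $Q+\theta\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ and interpolate in $\theta$. Each path excludes at most six values of $\theta$.

The remaining matrices on a path are invertible, so we can prescribe its entire transfer matrix. We can hence evaluate the tensor network on $H^\triangle$ that has the tensors of the triples at its vertices and *arbitrary* rational matrices on its edges. In particular, we may apply any linear map to any index of a triple.

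*Step 3: equality at the vertices of $H$.* Written as a multilinear polynomial, the tensor of a triple is
$$\Theta(y)=1+y_1+y_2+y_3+\rho_{j_1j_2}y_1y_2+\rho_{j_1j_3}y_1y_3+y_2y_3(\alpha+\alpha'y_1)$$
for some $\alpha,\alpha'$. It vanishes at $(-1,0,0)$. Its partial derivatives there are $g_1=1$, $g_2=1-\rho_{j_1j_2}$ and $g_3=1-\rho_{j_1j_3}$, which are all non-zero. An affine substitution in one variable is a linear map on the corresponding index. We may therefore replace $\Theta$ by
$$\Theta\bigl(-1+\tau y_1,\ \tau y_2/g_2,\ \tau y_3/g_3\bigr)=\tau(y_1+y_2+y_3)+O(\tau^2).$$
Do this at all triples, and find the coefficient of $\tau^{|V(H^\triangle)|}$ by interpolation. It is the value of the network in which every vertex selects exactly one of its three edges.

Finally, put identity matrices on the edges of the triangle that replaces each vertex of $H$. Either no edge of this triangle is selected, or exactly one is. On its three outer edges, the triangle thus has the tensor
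$$y_1y_2y_3+y_1+y_2+y_3=\tfrac12\prod_i(1+y_i)-\tfrac12\prod_i(1-y_i).$$
The vectors $(1,1)$ and $(1,-1)$ are independent, so changes of basis turn this tensor into the equality constraint on three bits. Placing the matrices $A_{uv}$ on the outer edges gives the pairwise model.

We have nested a constant number of interpolations of polynomial degree, so all numbers have polynomial length. □

### 4.4 The lower bounds

**Theorem 2** *There are a constant $c>0$ and a randomised polynomial-time oracle algorithm with the following property. Given any structure $\mathcal S$ and any graph $F$ of size at most*
$$\frac{c\,\omega^5}{n^4\log^6N},$$
*it computes the independence polynomial of $F$, calling* EXACT INFERENCE *only for networks on $\mathcal S$ with strictly positive tables.*

**Proof.** Let $h\ge1$ be the size of $F$. Attach a copy of $K_4$ at each vertex of $F$, and then expand every vertex into a cycle. This gives a cubic graph $H$ of size $O(h)$ that has $F$ as a minor.

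The independence polynomial of $F$ at a rational point $\xi$ is, up to a known power of 2, the value of a pairwise model on $H$. The model imposes equality within each branch set, and gives the set the weight $\xi$ if its value is 1. It forbids the pair $(1,1)$ on the edges representing those of $F$. By Lemmas 1 and 4 and interpolation in $\xi$, it suffices to find $H^*$ as an induced minor of some interaction graph of $\mathcal S$.

Take $s=\lceil2n/\omega\rceil$ and $r=\lceil4n\log N/\omega\rceil$. The algorithm need not know $\omega$, since it can try all values up to $2n$.

As $\ell_s\le n/s\le\omega/2$, we have $t_s\ge\omega/2$. As $m\le n\log N$, we have $m/r\le\omega/4$. Also $s\le4n/\omega$. Lemma 3 now gives
$$\mathrm{tw}(J)+1\ge\frac{\omega^2}{32n},\qquad |E(J)|=O\!\left(\frac{n^2\log^2N}{\omega}\right).$$
Apply Proposition A recursively to $J$ and $H^*$. If it does not find the induced minor, it finds a tree-decomposition of $J$ with bags of size
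$$O\!\left(n\log^3N\cdot\sqrt{h/\omega}\right)=O\!\left(\sqrt c\;\omega^2/n\right).$$
This is impossible for sufficiently small $c$. □

**Corollary 1** *Assume the non-uniform ETH. For every class $\mathcal C$ of structures, the following are equivalent.*

1. *For some $\varepsilon>0$,* EXACT INFERENCE *on $\mathcal C$ can be solved in time $2^{O(N^{1-\varepsilon})}\|\mathcal B\|^{O(1)}$.*
2. *For some $\delta>0$, the structures in $\mathcal C$ satisfy $\omega=O(N^{1-\delta})$.*

**Proof.** By Theorem 1, statement 2 implies statement 1.

Conversely, suppose that statement 1 holds, with $\varepsilon<1$, and that statement 2 fails. Then $\mathcal C$ has structures with arbitrarily large $N$ and $\omega\ge N^{1-\varepsilon/6}$. Since $n\le N$, Theorem 2 applies on these structures to all graphs of size up to
$$h=\lfloor cN^{1-5\varepsilon/6}/\log^6N\rfloor .$$
Here $N=h^{O(1)}$ and $N^{1-\varepsilon}=o(h)$. Building the structure into the reduction gives circuits of size $2^{o(h)}$ for the independence polynomial, for infinitely many $h$. This contradicts the hypothesis. □

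If all variables have at least three values, then by (1) we may replace $\omega$ in Corollary 1 by the treewidth of the moralised graph. Example 1 shows that we may not do so for binary variables.

**Theorem 3** *For all fixed $s$ and $\Delta$, there is a $c>0$ with the following property. Let $\mathcal S$ have indegrees and outdegrees at most $\Delta$. Then computing the independence polynomial of a planar graph of size at most $c\,t_s^{1/10}$ reduces in polynomial time to* EXACT INFERENCE *on $\mathcal S$, given polynomial-size advice that depends only on $\mathcal S$.*

**Proof.** Construct $J$ with $r=\max(\Delta,2)$, so that no node is thinned. The proof of Lemma 3 then gives $\mathrm{tw}(J)+1\ge t_s/(2s)$.

A node of $R$ has at most $s\Delta$ parents, so $J$ has maximum degree at most $(s\Delta+1)\Delta$. By Proposition B, $J$ has a grid of side $\Omega(t_s^{1/10})$ as an induced minor. Its branch sets are the advice.

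For a planar graph of size $h$, the graphs $H$ and $H^*$ in the proof of Theorem 2 can be taken to be planar. So $H^*$ can be found in polynomial time as a minor of a grid of side $O(h)$; see [21] and [4]. It is then an induced minor of that grid with every edge subdivided once, which is an induced subgraph of a grid of twice the side. Lemmas 1 and 4 complete the proof. □

**Corollary 2** *Assume the non-uniform ETH. Let $\mathcal C$ be a class of structures of bounded degree in which $\ell_s\le\mathrm{polylog}\,N$ for some fixed $s$. Then* EXACT INFERENCE *on $\mathcal C$ can be solved in time $2^{\mathrm{polylog}\,N}\|\mathcal B\|^{O(1)}$ if and only if $t_s\le\mathrm{polylog}\,N$.*

**Proof.** Sufficiency follows from Theorem 1. If $t_s$ has no polylogarithmic bound, then such an algorithm and Theorem 3 give circuits of size $2^{o(\sqrt h)}$ for planar graphs of size at most $h$, for infinitely many $h$. □

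In particular, suppose that the degrees are bounded and that no binary variable dominates more than $s$ variables. Then $\ell_s=0$ and $t_s=\mathrm{tw}(\Gamma)$. Under the hypothesis, polylogarithmic treewidth is thus necessary for quasi-polynomial exact inference, even if all variables are binary and there is no evidence.

## 5 CONCLUSIONS

Arc configurations can make inference easy for all tables although the treewidth is linear. Under the non-uniform ETH, chains of binary dominators are the only feature besides treewidth that matters for strongly sub-exponential exact inference. Whenever some algorithm achieves that running time on a class of structures, so does the algorithm of Theorem 1. This settles the question of [1] for exact inference at this scale.

We have not classified the structures with polynomial-time inference, and residual width alone cannot do so. Take $k$ disjoint copies of Example 1, each of treewidth $\Omega(k)$. For every $s$, either each copy has a cut variable or none has, so $\omega=\Omega(\sqrt n)$. Inference nevertheless takes polynomial time. Some loss in terms of $\omega/n$ is therefore to be expected in Theorem 2, although the fourth power may not be optimal.

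Our reductions also rely on exact cancellation. It remains open whether the same boundary holds for approximation with small relative error, or for deciding whether a probability is positive.
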